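# An Entropy Proof of the Marginal Complexity of the 2-Sinkhorn Divergence between Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-Sinkhorn divergence* between two *Gaussian processes* (GPs) can be estimated from their marginals at $n$ random points. Mallasto (2021) stated that the estimate converges almost surely, with a dimension-free error $\mathcal O(\epsilon^{-1}n^{-1/2})$ at regularization $\epsilon$. The existing arguments perturb an operator formula for the divergence. We give a short proof from the definition of the divergence, using the moment generating function of a normal variable and the inequalities of Jensen and McDiarmid. It yields all of Mallasto's convergence, expectation and concentration statements, with the same or smaller constants.

## 1 Introduction

*Optimal transport* (OT) compares two GPs through their laws on a function space, and its entropic regularization (Cuturi, 2013) leads to the Sinkhorn divergence (Genevay et al., 2018; Feydy et al., 2019). In computations, the processes are evaluated at $n$ sampled points. The resulting error, as a function of $n$, is called the *marginal complexity*.

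Mallasto (2021) stated dimension-free bounds for this error. His argument starts from the closed form of Gaussian entropic OT on a Hilbert space (Minh, 2020). It then uses Kato's eigenvalue perturbation theorem, Schatten norm inequalities, operators on reproducing kernel Hilbert spaces (RKHS), and limit theorems for Hilbert space valued variables. One step multiplies operators that act on two different RKHSs. Minh (2021b) reported the analysis as flawed and proved the rate $\mathcal O(\epsilon^{-1}n^{-1/2})$, building on Minh (2021a). His proof, the closest earlier work, also starts from the closed form. It matches the relevant spectra with those of RKHS cross-covariance operators, bounds the perturbation of an operator square root and a Fredholm determinant, and applies Pinelis' inequality.

Here we regard sampling as a change of the *cost* in a transport problem whose marginals stay fixed. Only couplings of small relative entropy can compete with the independent coupling, and such couplings barely notice the change of cost. Both facts follow from one entropy inequality, which is a form of a bound of Russo & Zou (2020) and is proved below in a few lines.

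Our contributions are the following:

- We prove Theorems 3 and 5–8 of Mallasto (2021), under the same assumptions and with the stated constants or better.
- The proof needs no closed form, spectral theory, operator inequality, RKHS or vector-valued concentration.
- One further observation replaces $\epsilon^{-1}$ by $\epsilon^{-1/2}$, which improves the bounds for small $\epsilon$.

## 2 Background

Throughout, $\mathcal X\subset\mathbb R^d$ is compact, $\rho$ is a probability measure on $\mathcal X$, and $\epsilon>0$. Measures on $\mathcal X$ are Borel. A *kernel* is a continuous, symmetric, positive semidefinite function on $\mathcal X\times\mathcal X$. We fix kernels $K_0,K_1$ and put $\kappa_i=\sup|K_i|$.

### 2.1 Gaussian Processes and Kernels

**Gaussian processes.** Let $f_i\sim\mathcal{GP}(0,K_i)$ be defined on a probability space $(\Omega_i,P_i)$. Since $K_i$ is continuous, we may take $f_i$ jointly measurable on $\Omega_i\times\mathcal X$. We use the standard correspondence between GPs and Gaussian measures (Rajput & Cambanis, 1972). For each finite measure $\sigma$ on $\mathcal X$, the path of $f_i$ is a centered Gaussian element of $L^2(\sigma)$, with covariance operator $\phi\mapsto\int K_i(\cdot,y)\phi(y)\,d\sigma(y)$. We denote its law by $\nu_i^\sigma$.

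**Kernel seminorms.** For a kernel $k$ and a finite signed measure $\tau$, put

$$\|\tau\|_k^2=\iint k(x,y)\,d\tau(x)\,d\tau(y).$$

We use this seminorm mainly for the pointwise products $k_{ij}(x,y)=K_i(x,y)K_j(x,y)$, which are again kernels.

### 2.2 Optimal Transport

**Entropic regularization.** For laws $\nu_0,\nu_1$ with finite second moments on a separable Hilbert space,

$$W_{2,\epsilon}^2(\nu_0,\nu_1)=\inf_\pi\Big\{\mathbb E_\pi\|u-v\|^2+\epsilon D_{\rm KL}(\pi\,\|\,\nu_0\otimes\nu_1)\Big\},\tag{1}$$

where $\pi$ ranges over the couplings of $\nu_0$ and $\nu_1$, and $D_{\rm KL}$ is the relative entropy.

**Sinkhorn divergence between GPs.** We keep the processes fixed and vary the base measure. For a probability measure $\sigma$ on $\mathcal X$, write

$$W_{ij}(\sigma)=W_{2,\epsilon}^2(\nu_i^\sigma,\nu_j^\sigma),\qquad W=W_{01},\qquad S=W_{01}-\tfrac12(W_{00}+W_{11}).$$

The quantities to be estimated are $W_{2,\epsilon}^2(K_0,K_1)=W(\rho)$ and $S_{2,\epsilon}(K_0,K_1)=S(\rho)$.

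**Closed form.** For centered Gaussian laws with covariances $C_0,C_1$, the value (1) equals

$$\mathrm{Tr}[C_0+C_1]-\tfrac\epsilon2\mathrm{Tr}\,M+\tfrac\epsilon2\log\det\big(I+\tfrac12M\big),\qquad M=\Big(I+\tfrac{16}{\epsilon^2}C_0^{1/2}C_1C_0^{1/2}\Big)^{1/2}-I$$

(Minh, 2020). The earlier papers write the divergences and their estimators in this form. We recall it only to match notation, and work with (1).

## 3 Marginal Complexity via Couplings

Sec. 3.1 shows that $W$ and $S$ are Lipschitz in the base measure. Sec. 3.2 identifies the estimators as their values at the empirical measure, and Sec. 3.3 deduces the main theorem.

As in the theorems of Mallasto (2021), the processes are centered. Mean functions $m_0,m_1$ would add $\int(m_0-m_1)^2d\sigma$ to $W(\sigma)$ and $S(\sigma)$, a term estimated by an ordinary sample average.

### 3.1 Continuity in the Base Measure

Let $P=P_0\otimes P_1$, and let $\Gamma$ be the set of couplings $\gamma$ of $P_0$ and $P_1$ with $H(\gamma):=D_{\rm KL}(\gamma\|P)<\infty$. For a finite signed measure $\tau$ on $\mathcal X$, put

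$$Z_\tau=\int f_0(x)f_1(x)\,d\tau(x).$$

Also write $g(x)=K_0(x,x)+K_1(x,x)$ and $r=\sqrt{\kappa_0\kappa_1}$. By Cauchy–Schwarz, $\mathbb E_\gamma|f_0(x)f_1(x)|\le r$, so $Z_\tau$ is integrable under every $\gamma\in\Gamma$.

The infimum (1) for $\nu_0^\sigma,\nu_1^\sigma$ can be computed over $\Gamma$. Indeed, the image of $\gamma\in\Gamma$ under $(f_0,f_1)$ couples these laws, and taking images does not increase relative entropy. Conversely, let $\pi$ be a coupling of finite relative entropy, with density $p$ with respect to $\nu_0^\sigma\otimes\nu_1^\sigma$. Then $\pi$ is the image of $\gamma=p(f_0,f_1)P$, which has the same relative entropy. The marginals of $\gamma$ are $P_0,P_1$, because $p$ integrates to one in each variable. Expanding the square in (1) therefore gives

$$W(\sigma)=\int g\,d\sigma-\sup_{\gamma\in\Gamma}\big\{2\,\mathbb E_\gamma Z_\sigma-\epsilon H(\gamma)\big\}.\tag{2}$$

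The next lemma is the unequal-variance inequality of Russo & Zou (2020), with $\omega_0\in\Omega_0$ in place of their finite index; see also Xu & Raginsky (2017). Its proof is the usual Donsker–Varadhan change of measure. Related bounds on correlation under an information constraint appear in OT in Bai et al. (2020) and Liu (2026).

**Lemma 1.** *For every $\gamma\in\Gamma$ and every finite signed measure $\tau$,*

$$|\mathbb E_\gamma Z_\tau|\le\|\tau\|_{k_{01}}\sqrt{2H(\gamma)}.$$

*Proof.* For almost every fixed $\omega_0$, the variable $Z_\tau$ is a continuous linear functional of $f_1\in L^2(|\tau|)$. Under $P_1$ it is thus centered normal, with some variance $V(\omega_0)$. Since $V$ depends only on $\omega_0$, and $\gamma$ has first marginal $P_0$,

$$\mathbb E_\gamma V=\mathbb E_{P_0}V=\mathbb E_PZ_\tau^2=\|\tau\|_{k_{01}}^2.$$

The last equality uses Fubini's theorem and the independence of $f_0,f_1$ under $P$.

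For $\lambda\in\mathbb R$, let $U=\lambda Z_\tau-\lambda^2V/2$. Integrating first over $\Omega_1$ gives $\mathbb E_Pe^U=1$. With $h=d\gamma/dP$, Jensen's inequality yields

$$\lambda\,\mathbb E_\gamma Z_\tau-\frac{\lambda^2}2\|\tau\|_{k_{01}}^2-H(\gamma)=\mathbb E_\gamma\log\frac{e^U}h\le\log\mathbb E_Pe^U=0.$$

Optimizing over $\lambda\in\mathbb R$ proves the claim. ∎

We apply the lemma twice, first to the cost and then to the change of cost.

**Proposition 1.** *For probability measures $\sigma,\sigma'$ on $\mathcal X$ and $\tau=\sigma-\sigma'$,*

$$\Big|W(\sigma)-W(\sigma')-\int g\,d\tau\Big|\le\frac{8r}\epsilon\|\tau\|_{k_{01}}.$$

*Proof.* Write $t(\gamma)=\sqrt{2H(\gamma)}$. Since $\|\sigma\|_{k_{01}}\le r$, Lemma 1 bounds the expression in braces in (2) by $2rt-\epsilon t^2/2$. This is negative for $t>4r/\epsilon$, whereas $\gamma=P$ gives the value $0$. Hence the supremum may be restricted to

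$$\{\gamma\in\Gamma:\ t(\gamma)\le4r/\epsilon\},$$

a set that does not depend on $\sigma$. On this set, again by Lemma 1, the expressions for $\sigma$ and $\sigma'$ differ by

$$2|\mathbb E_\gamma Z_\tau|\le2t(\gamma)\|\tau\|_{k_{01}}\le\frac{8r}\epsilon\|\tau\|_{k_{01}}.$$

Their suprema differ by no more. ∎

Proposition 1 also applies to the pairs $(K_0,K_0)$ and $(K_1,K_1)$, and the three linear terms cancel in $S$. Moreover, $|\int g\,d\tau|=\|\tau\|_{g\otimes g}$ for the kernel $(g\otimes g)(x,y)=g(x)g(y)$. Thus

$$
\begin{aligned}
|W(\sigma)-W(\sigma')|&\le\|\tau\|_{g\otimes g}+\frac{8r}\epsilon\|\tau\|_{k_{01}},\\
|S(\sigma)-S(\sigma')|&\le\frac4\epsilon\Big(\kappa_0\|\tau\|_{k_{00}}+2r\|\tau\|_{k_{01}}+\kappa_1\|\tau\|_{k_{11}}\Big).
\end{aligned}\tag{3}
$$

**Remark 1.** The quantity $\|\tau\|_{k_{01}}$ equals the Hilbert–Schmidt distance between the cross-covariance operators of Minh (2021b) for $\sigma$ and $\sigma'$. His operator estimates give Proposition 1 with $24$ in place of $8$.

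### 3.2 The Estimators

Let $x_1,x_2,\dots$ be independent samples from $\rho$, and put

$$\rho_n=\frac1n\sum_{a=1}^n\delta_{x_a},\qquad\Sigma_i^{(n)}=\frac1n\big(K_i(x_a,x_b)\big)_{a,b=1}^n.$$

The estimators $W_{2,\epsilon}^2(K_0,K_1,n)$ and $S_{2,\epsilon}(K_0,K_1,n)$ are the entropic cost and the Sinkhorn divergence between $\mathcal N(0,\Sigma_0^{(n)})$ and $\mathcal N(0,\Sigma_1^{(n)})$.

The map $u\mapsto n^{-1/2}(u(x_1),\dots,u(x_n))$ embeds $L^2(\rho_n)$ isometrically in $\mathbb R^n$, even when points repeat. It sends $\nu_i^{\rho_n}$ to $\mathcal N(0,\Sigma_i^{(n)})$. Isometric embeddings preserve (1), so

$$W_{2,\epsilon}^2(K_0,K_1,n)=W(\rho_n),\qquad S_{2,\epsilon}(K_0,K_1,n)=S(\rho_n).$$

By (3) and the continuity of the kernels, these are continuous, hence measurable, functions of the sample.

For any kernel $k$ with $\sup|k|\le c^2$, where $c\ge0$, we have

$$\|\delta_x-\delta_y\|_k\le2c,\qquad\mathbb E\|\rho_n-\rho\|_k\le\frac c{\sqrt n}.\tag{4}$$

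The first bound is immediate. For the second, expand the square and use independence:

$$\mathbb E\|\rho_n-\rho\|_k^2=\frac1n\Big(\int k(x,x)\,d\rho(x)-\|\rho\|_k^2\Big)\le\frac{c^2}n.$$

### 3.3 Convergence and Marginal Complexities

We pass from expectation to concentration by bounded differences, as Gretton et al. (2012) do for the maximum mean discrepancy.

**Theorem 1** (McDiarmid, 1989). *Let $Y$ be a measurable real function of $n$ independent variables, and suppose that changing one variable changes $Y$ by at most $b$. Then, for $s\ge0$,*

$$\Pr\big\{Y>\mathbb EY+b\sqrt{ns/2}\big\}\le e^{-s}.$$

We can now prove the main result.

**Theorem 2** (Marginal Complexity). *Put*

$$B_W=\kappa_0+\kappa_1+\frac{8\kappa_0\kappa_1}\epsilon,\qquad B_S=\frac{4(\kappa_0+\kappa_1)^2}\epsilon.$$

*For $T=W$ and for $T=S$, the error $Y_n=|T(\rho_n)-T(\rho)|$ satisfies:*

1. *$\mathbb EY_n\le B_T/\sqrt n$.*
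2. *For every $\theta>0$, we have $Y_n\le2B_T\sqrt{\theta/n}$ with probability at least $1-2e^{-\theta}$.*
3. *$Y_n\to0$ almost surely.*

*Proof.* Apply (4) to each term of (3), with $c=\kappa_0+\kappa_1$ for $g\otimes g$ and $c=\sqrt{\kappa_i\kappa_j}$ for $k_{ij}$. Taking $\tau=\rho_n-\rho$ gives the first claim. Taking $\tau=(\delta_x-\delta_y)/n$ shows that replacing one sample point changes $Y_n$ by at most $2B_T/n$.

The second claim is trivial for $\theta<1/2$, as then $2e^{-\theta}>1$. Otherwise use Theorem 1 with $s=\theta-1/2$. Outside an event of probability at most $e^{-s}\le2e^{-\theta}$,

$$Y_n\le\frac{B_T}{\sqrt n}\big(1+\sqrt{2s}\big)\le\frac{B_T}{\sqrt n}\sqrt{2+4s}=2B_T\sqrt{\frac\theta n}.$$

For the third claim, take $\theta=2\log n$ and apply the Borel–Cantelli lemma. ∎

**Comparison with the original statements.** Claim 3 is Theorem 3 of Mallasto (2021). Claim 1 is his Theorems 5 and 7, with identical constants.

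Put $\alpha=\kappa_0+\kappa_1$ and $\beta=\kappa_0\kappa_1/\epsilon$. His Theorem 6 bounds the error for $W$ by $\sqrt{(72\alpha^2+288\beta^2)\theta/n}$ with probability at least $1-6e^{-\theta}$. This follows from claim 2, because

$$72\alpha^2+288\beta^2-(2B_W)^2=36\alpha^2+32(\alpha-\beta)^2\ge0.$$

His Theorem 8 bounds the error for $S$ by $8\sqrt2\,\alpha^2\epsilon^{-1}\sqrt{\theta/n}$ with probability at least $1-4e^{-\theta}$. This also follows from claim 2, because $2B_S=8\alpha^2/\epsilon$.

**Remark 2** (Small regularization). Since $\mathbb E_\gamma Z_\sigma\le r$, the expression in braces in (2) is also at most $2r-\epsilon t^2/2$. In the proof of Proposition 1 we may therefore restrict to $t\le2\sqrt{r/\epsilon}$, which replaces $8r/\epsilon$ by $4\sqrt{r/\epsilon}$. The rest of the argument is unchanged, so Theorem 2 also holds with

$$B_W=\kappa_0+\kappa_1+\frac{4(\kappa_0\kappa_1)^{3/4}}{\sqrt\epsilon},\qquad B_S=\frac{2\big(\kappa_0^{3/4}+\kappa_1^{3/4}\big)^2}{\sqrt\epsilon}.$$

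## 4 Conclusion

The dimension-free marginal complexity of the Sinkhorn divergence can be read from its variational definition. The factor $\epsilon^{-1}$ comes from the bound on $\sqrt{2H(\gamma)}$ for competitive couplings. The factor $n^{-1/2}$ is the Monte Carlo error of $\int f_0f_1\,d\rho$ for independent processes. Lemma 1 multiplies the two, and neither depends on the dimension of $\mathcal X$.
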